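# Learning to Rank for Hidden User Classes: Regret Lower Bounds and Polynomial-Regret Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search engine answers each query with an ordered list of $L$ out of $N$ items, and observes the first item that the user finds relevant. Users fall into $K$ classes with different interests. Combes, Magureanu, Proutière and Laroche showed how to learn the best list when the class of each user is revealed, and left open the case where it is hidden. Known solutions exclude off-topic clicks, require item features, or settle for a fraction $1-1/e$ of the optimal reward.

We study two scenarios. (a) Off-topic relevances are below $\delta$, and each topic contains $L$ items of relevance above $\Delta>\delta$. For classes of comparable frequencies, we prove that the regret against the optimal list undergoes a transition at a list length of order $\log K$. Below it, every algorithm has regret of order $N^{L/2}\sqrt T$, as if the lists were unrelated arms. Above it, the regret drops to $\mathrm{poly}(K,L)\,\tilde O(N\sqrt T)$. (b) There are no topics, and the relevance probabilities are arbitrary. We obtain regret $\tilde O(K^3L^4(NT)^{2/3})$ against the best reward that survives the deletion of any $\tilde O(K^2L^2)$ items. The exponents of $N$ and $T$ are optimal, and some deletion is unavoidable.

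**Categories and Subject Descriptors:** I.2.6 [Computing Methodologies]: Learning

**Keywords:** learning to rank; diversity; multi-armed bandits; latent classes

## 1. INTRODUCTION

This paper is about ranking items for users whose intent is unknown. When a query has several meanings, a good list must serve several kinds of users at once, and it must be learned from clicks alone.

Combes et al. [1] proposed a model for this situation. Items are grouped into $K$ topics and users into $K$ classes. Each class favors one topic and clicks on other items with probability less than $\delta$. Their algorithms are told the class or the topic before they choose a list, which makes the items independent. They close by asking for an extension to unknown classes. This is the case in which diversity matters.

Hiding the class makes the value of an item depend on the items above it. Without off-topic clicks, the dependence is mild: a click reveals the class, the greedy list is optimal, and it can be learned [6]. With off-topic clicks, neither of the first two properties survives. Our question is whether the optimal list can still be learned with regret polynomial in $N$, $K$ and $L$. We make three contributions.

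(i) *Short lists.* Let $0<\delta<\Delta<1$ be arbitrary. If
$$L\le \frac{\log K}{8\log(34\Delta/\delta)},$$
the topic structure does not help. Even with equally frequent classes, every algorithm has regret of order $N^{L/2}\sqrt T$ (Theorem 1).

(ii) *Longer lists.* Suppose that every class has frequency at least $\phi_0$, and that
$$L\ge \frac{6\log(1/\phi_0)}{\log(\Delta/\delta)}+O_{\delta,\Delta}(1).$$
Our algorithm CTE (Cross-Tested Exploration) then has regret $\mathrm{poly}(1/\phi_0,L)\,\tilde O(N^2+N^{3/4}\sqrt T)$ against the exactly optimal list (Theorem 2). For $\phi_0=1/K$, $\Delta\ge2\delta$ and large $K$, the two conditions on $L$ match up to an absolute constant factor. Thus adding slots first makes learning harder, and then makes it polynomial.

(iii) *No structure.* For an arbitrary population of $K$ classes, we show that the difficulty is confined to a number of items that does not grow with $N$. A variant of CTE has polynomial regret, with no approximation factor, against the best reward that is robust to the deletion of these many items (Theorem 4). Its dependence on $N$ and $T$ is optimal (Theorem 3).

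Both algorithms rest on one idea. The error made in predicting the effect of a set of items is a vector with one coordinate per class. Its norm cannot be measured, because that would require showing an item twice to the same user. The inner product of two errors *can* be measured when they involve disjoint items. We therefore maintain many predictors on disjoint items and make their errors nearly orthogonal. In dimension $K$, they cannot all be large.

Our guarantees concern regret, not running time. The algorithms search over lists, and for general relevances the offline problem already contains maximum coverage.

## 2. RELATED WORK

With independent items, learning from the first click is well understood [1–3]. With arbitrarily correlated items, online greedy methods reach a fraction $1-1/e$ of the optimum [4,5]. Feature-based models of diversity assume that the topic coverage of each item is given [7]. The closest work on ranking is that of Magureanu et al. [6]. They hide the class, set all off-topic relevances to zero, and obtain regret $O((N-L)\log T)$. We know of no earlier algorithm with regret polynomial in $N$, $K$ and $L$ against the optimal list when classes are hidden and off-topic clicks occur.

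In latent bandits, an arm may be pulled repeatedly for the same user, and every outcome is observed. Kwon et al. [8] learn such models from $\mathrm{poly}(N)+\mathrm{poly}(K,L)^{\min(K,L)}$ episodes, in our notation. Chen et al. [9] find a logarithmic threshold on the horizon of latent MDPs whose components are separated under every action. Our first lower bound follows their idea of adding separating signals whose low-order moments reveal nothing. Their upper bounds do not cover our setting: here most items may be uninformative, the informative ones are unknown, and each can be shown only once.

The same restriction to distinct coordinates arises in learning mixtures of product distributions. There it has been handled under incoherence assumptions [10], or at a cost superpolynomial in $K$ [11]. Hiding a parity among a few coordinates, as our lower bounds do, is a standard device in that literature.

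We use several other known techniques. Rewriting a sequence one symbol at a time in terms of stored sequences comes from automata learning [12]. Noise-tolerant versions are due to Liu and Moitra [13] and to Golowich, Liu and Shetty [14]. Our use of a linear program with bounded coefficients and a determinant potential is closest to [14]. Anchors and their approximate versions come from topic modeling [15,16]. We also use color coding [17] and misspecified linear bandits [18]. The new ingredient is the cross-testing argument of Lemmas 2 and 4.

## 3. SYSTEM MODEL

### 3.1 Users, Items, and Feedback

There are $N$ items and $K\ge2$ classes. In each round a new user arrives, whose class $k$ is drawn from a distribution $\phi$ with positive entries. Given the class, each item $i$ is relevant independently with probability $\theta_{ki}$. The decision maker displays a list $u=(u_1,\dots,u_L)$ of $L\ge2$ distinct items. It observes the position of the first relevant item, or that there is none. It knows $K$ and the horizon $T$. It does not know $(\phi,\theta)$, and it never observes the class.

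Section 4 makes the following assumption, with known $0<\delta<\Delta<1$ and $\phi_0\le 1/K$. Section 5 does not.

**(H)** The items are partitioned into known topics $\mathcal N_1,\dots,\mathcal N_K$. For every class $k$, we have $\phi_k\ge\phi_0$, and $\theta_{ki}<\delta$ for all $i\notin\mathcal N_k$. At least $L$ items of $\mathcal N_k$ satisfy $\theta_{ki}>\Delta$.

We call the latter items the *anchors* of class $k$. They are unknown. Assumption (H) is the diversity principle (1) of [1] together with its assumption (A1), with a margin added to (A1). Every instance of the model of [1] satisfies (H) for some $\delta,\Delta,\phi_0$, once each class is named after its topic.

For a set $S$ of items, let
$$F(S)=\sum_k\phi_k\prod_{i\in S}(1-\theta_{ki}),\qquad G(S)=\sum_k\phi_k\prod_{i\in S}\theta_{ki}.$$
If $|S|\le L$, placing $S$ in the first slots gives a Bernoulli sample of mean $F(S)$. Moreover $G(S)=\sum_{S'\subseteq S}(-1)^{|S'|}F(S')$. Drawing $S'$ uniformly therefore gives an unbiased sample of $G(S)$ of absolute value at most $2^{|S|}$.

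Our algorithms estimate each required value once, from new rounds. Suppose that at most $n$ values are estimated. By Hoeffding's inequality, all estimates have accuracy $\eta$ with probability $1-1/T$ if we spend $O(\eta^{-2}\log(nT))$ rounds on each $F(S)$, and $4^{|S|}$ times as many on each $G(S)$.

### 3.2 Rewards and Regret

A click in position $l$ earns $r(l)$, where $1\ge r(1)\ge\dots\ge r(L)>0$. Put $r(L+1)=0$ and $\rho_l=r(l)-r(l+1)$, so that $\sum_l\rho_l\le1$. The expected reward of a list is
$$\mu(u)=r(1)-\sum_{l=1}^L\rho_lF(\{u_1,\dots,u_l\}).\tag{1}$$
With $\mu^\star=\max_u\mu(u)$, the regret is $R(T)=T\mu^\star-\mathbb E\sum_{t\le T}\mu(u(t))$.

## 4. HIDDEN CLASSES AND KNOWN TOPICS

### 4.1 Regret Lower Bound

**THEOREM 1.** *Let $0<\delta<\Delta<1$, $K\ge(34\Delta/\delta)^{8L}$ and $N\ge2KL$. For every algorithm and every $T$, there is an instance satisfying (H), with uniform $\phi$, on which*
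$$R(T)\ge\frac{r(L)(\delta/4)^L}{4K}\min\Big\{T,\ \sqrt{(N/2L)^L\,T}\Big\}.$$

For fixed $\delta$ and $\Delta$, the prefactor is at least $r(L)K^{-O(1)}$. The regret therefore stays linear for $(N/2L)^L$ rounds. These instances satisfy assumptions (1), (A1) and (A2) of [1].

### 4.2 The CTE Algorithm

Let $M$ consist of $m$ anchors of class $k$. That class contributes at least $\phi_0\Delta^m$ to $G(M)$, and all other classes together contribute at most $\delta^m$. For $m$ of order $\log(1/\phi_0)$, such a set isolates class $k$, and we call it a *marker*. The main task is to find markers without trying $N^m$ sets.

**Parameters.** Given a depth $h$ and $\kappa\in(0,1/2]$, let $W^2$ be the least positive integer with
$$2^{W^2}>(1+W^8/\kappa^2)^{Kh},\qquad\text{and put }\eta=\kappa/W^3.\tag{2}$$
Then $W^2=O(Kh\log(Kh/\kappa))$. In this section we take
$$h=m=\Big\lceil\frac{3\log(1/\phi_0)}{\log(\Delta/\delta)}+C_0\Big\rceil,\quad \beta=\phi_0\Delta^m,\quad\sigma=\frac\beta{2m},\quad\kappa=\frac{\phi_0\sigma^2}{60K^2},\quad g=\frac\beta{2W}.$$
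We choose $C_0=C_0(\delta,\Delta)\ge2$ so that
$$12m(K+m+1)\delta^{m-2}\le g.\tag{3}$$
To see that this is possible, note that $K\le1/\phi_0\le(\Delta/\delta)^{m/3}$. Hence $W=O(m\sqrt K)$, and the ratio of the left side of (3) to the right side is $O(m^3(\delta/\Delta)^{m/6})$. The implied constants depend only on $\delta$ and $\Delta$.

**Lanes and pools.** Fix $H=\lceil me^m\log N\rceil$ colorings of the items with colors $1,\dots,m$, such that every set of $m$ items receives all colors under at least one of them. Such a family exists by a union bound, since a random coloring works for a given set with probability $m!/m^m\ge e^{-m}$.

A *lane* is a pair formed by a topic $k$ and a coloring. Its *sequences* are the tuples $B=(i_1,\dots,i_m)$ in which $i_j\in\mathcal N_k$ has color $j$. We write $B_j=\{i_1,\dots,i_j\}$. Each lane keeps *pools* $\mathcal P_0=\{\emptyset\},\mathcal P_1,\dots,\mathcal P_h$, the last $h$ of which start empty. To *enroll* a sequence is to add $B_j$ to $\mathcal P_j$ for every $j$.

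**Tests.** Let $\mathcal Q_k$ consist of all pool sets of all lanes of topic $k$, together with their extensions $P\cup\{i\}$, where $P\in\mathcal P_{j-1}$ and $i\in\mathcal N_k$ has color $j$ in that lane. The *tests* for topic $k$ are the sets in $\bigcup_{k'\ne k}\mathcal Q_{k'}$. They include $\emptyset$. The algorithm maintains estimates $\hat G(Q\cup Q')$ of accuracy $\eta$ for all $Q\in\mathcal Q_k$ and $Q'\in\mathcal Q_{k'}$ with $k\ne k'$. These sets have at most $2m$ items.

**Certificates.** A *relation* of level $j$ in a lane is a triple $(i,c,c')$. Here $i$ is an item of the lane's topic with color $j$, and $c\in\mathbb R^{\mathcal P_{j-1}}$ and $c'\in\mathbb R^{\mathcal P_j}$ have $\ell_1$ norm at most $W$. The relation is *accepted* if, for each of its tests $Q$,
$$\Big|\sum_{P\in\mathcal P_{j-1}}c_P\,\hat G(P\cup\{i\}\cup Q)-\sum_{P\in\mathcal P_j}c'_P\,\hat G(P\cup Q)\Big|\le4W\eta.\tag{4}$$
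A sequence is *certified* if there are vectors $c^0=1,c^1,c^2,\dots$ such that all the relations $(i_j,c^{j-1},c^j)$ are accepted. This is a linear feasibility problem, and checking it uses no new rounds.

> **Algorithm CTE**
>
> 1. *Search.* While some lane has an uncertified sequence, enroll that sequence and update the estimates. For each $k$, let $M_k$ maximize $\hat G$ among the level-$m$ pool sets of topic $k$.
> 2. *Fit.* Let $\alpha^2=\min\{1,N^{1/4}T^{-1/2}\}$ and $\zeta=g\alpha/(12m)$. For all $k$ and $i$, estimate $G(M_k)$ and $G(M_k\triangle\{i\})$ with accuracy $\zeta/2$. Choose a model $(\phi',\theta')$, with off-topic relevances at most $\delta$, that matches these estimates within $\zeta/2$.
> 3. *Exploit.* Linearize the reward around $\theta'$ as in (8) below, and run phased elimination [18] on the set of lists.
>
> If a lane reaches $W^2$ enrollments, or a required choice does not exist, play arbitrarily from then on.

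**THEOREM 2.** *Fix $0<\delta<\Delta<1$. There is a constant $C=C(\delta,\Delta)$ such that, under (H) and for $L\ge2m$, the regret of CTE satisfies*
$$R(T)\le\phi_0^{-C}L^2\big(N^2+N^{3/4}\sqrt T\big)\log^3(NT).$$

Since $R(T)\le T$ and $\min\{T,N^2\}\le N\sqrt T$, the regret is $\mathrm{poly}(1/\phi_0,L)\,\tilde O(N\sqrt T)$ at every horizon.

### 4.3 Proof: Lower Bound

**The instances.** Put $\Delta'=\min\{1,2\Delta\}$ and $\epsilon=\delta/(8\Delta)$. Choose a prime $p$ between $(e/\epsilon)^2$ and $2(e/\epsilon)^2$. Lemma 7 in the Appendix gives points $x_1,\dots,x_n\in\mathbb F_p^{5L}$ with two properties:

(P1) any $L$ of them have linearly independent projections on the first $4L$ coordinates;

(P2) every nonzero vector is orthogonal to at most $\epsilon n$ of them.

A *coded class* is a vector $w=(w',\xi)\in\mathbb F_p^{5L}$, where $w'\in\mathbb F_p^{4L}$ and $\xi\in\{\pm1\}^L$ satisfies $\prod_j\xi_j=-1$. There are $K_0=p^{4L}2^{L-1}\le(34\Delta/\delta)^{8L}$ coded classes. We add $K-K_0$ other classes and take $\phi$ uniform. For a uniform coded class, any $L-1$ of the signs $\xi_j$ are independent and uniform.

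Each class has $L$ anchors, of relevance $\Delta'$ to that class. An anchor of a coded class $w$ has relevance
$$\frac{\Delta'}n\,\big|\{t:\ \tilde w\cdot x_t=w\cdot x_t\}\big|$$
to a coded class $\tilde w$. By (P2), this is at most $\delta/4$ when $\tilde w\ne w$. All other off-topic relevances of anchors are zero.

The remaining $N'\ge N/2$ items are *ordinary*, and are assigned to topics in any fixed way. In the null instance, they have relevance $\delta/2$ to every class.

For a tuple $A=(a_1,\dots,a_L)$ of distinct ordinary items, instance $A$ changes the relevance of $a_j$ to the coded class $(w',\xi)$ into $\delta/2-\lambda\xi_j$. Here $0<\lambda\le\delta/4$. All these instances satisfy (H). We write $F_0$ and $F_A$ for their no-click probabilities.

**Only one set reveals $A$.** Let $S$, with $|S|\le L$, consist of anchors $S_1$ and ordinary items $S_2$. As a function of the coded class $w$, the product $\prod_{i\in S_1}(1-\theta_{wi})$ is a sum of terms, each depending on at most $L$ of the values $w\cdot x_t$. By (P1), these values are jointly uniform given $\xi$. The conditional mean of the product therefore does not depend on $\xi$.

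The product over $S_2$ depends only on $\xi$. Its mean is $(1-\delta/2)^{|S_2|}$ unless $S_2$ contains all of $A$. It follows that
$$F_A(S)=F_0(S)-\gamma\,\mathbf 1\{S=\{a_1,\dots,a_L\}\},\qquad\gamma=\frac{K_0}K\lambda^L.\tag{5}$$

**That set is optimal.** Suppose that $a=|S_1|\ge1$. A class with $a_k$ of its own anchors in $S_1$ rejects all of $S_1$ with probability at least $(1-\delta/4)^a(1-a_k\Delta')$. We average over classes and use $L\Delta'/K\le\delta/4$:
$$F_0(S_1)\ge(1-\delta/4)^{a+1}\ge(1-\delta/2)^a.$$
Thus $F_0(S)\ge(1-\delta/2)^{|S|}$, with equality when $S$ is ordinary. By (1) and (5), the orderings of $A$ are optimal in instance $A$, and every other list loses at least $r(L)\gamma$.

**Information.** The feedback in instance $A$ differs from the null only on orderings of $A$. On those lists, probability $\gamma$ moves from "no click" to "click in slot $L$". Both outcomes have probability at least $(\delta/2)^L/2$ in instance $A$. Bounding the KL divergence by the $\chi^2$ divergence gives at most $4\gamma^2(2/\delta)^L$.

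Let $J=\binom{N'}L\ge(N/2L)^L\ge4$, and choose $\lambda$ so that
$$\gamma=K^{-1}(\delta/4)^L\min\{1,\sqrt{J/T}\}.$$
For uniform $A$, a given list is an ordering of $A$ with probability at most $1/J$. Moreover $4T\gamma^2(2/\delta)^L/J\le4/K^2\le1/2$. Lemma 6 now gives an instance with regret at least $r(L)\gamma T/4$. □

### 4.4 Proof: Regret Upper Bound for CTE

#### 4.4.1 Preliminaries

Give $\mathbb R^K$ the inner product $\langle x,y\rangle=\sum_k\phi_kx(k)y(k)$, and multiply vectors coordinatewise. Let $v_S(k)=\prod_{i\in S}\theta_{ki}$. Then $\|v_S\|\le1$, and multiplication by $v_S$ does not increase norms. For disjoint $S$ and $S'$,
$$v_Sv_{S'}=v_{S\cup S'},\qquad\langle v_S,v_{S'}\rangle=G(S\cup S').$$
The *residual* of a relation $(i,c,c')$ is
$$z=\sum_Pc_Pv_{P\cup\{i\}}-\sum_Pc'_Pv_P.$$
In the lemmas below, we work on the event that all estimates have their stated accuracy.

**LEMMA 1.** *(a) An accepted relation satisfies $|\langle z,v_Q\rangle|\le6W\eta$ for each of its tests $Q$.*

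*(b) If $c^0,\dots,c^d$ certify a sequence $B$ of length $d$, with residuals $z_1,\dots,z_d$, then*
$$v_B-\sum_Pc^d_Pv_P=\sum_{j=1}^dz_j\,v_{B\setminus B_j}.$$

*(c) No lane reaches $W^2$ enrollments.*

**Proof.** The expression inside the absolute value in (4) differs from $\langle z,v_Q\rangle$ by at most $2W\eta$. This gives (a).

For (b), put $e_j=v_{B_j}-\sum_Pc^j_Pv_P$. Then $e_0=0$, and the claim follows by iterating
$$e_j=v_{\{i_j\}}e_{j-1}+z_j.\tag{6}$$

For (c), consider a lane after $t<W^2$ enrollments, and define the operators
$$\Sigma_j=\eta^2I+\sum_{P\in\mathcal P_j}v_P\langle v_P,\cdot\rangle.$$
Suppose that a sequence $B$ satisfies $\langle v_{B_j},\Sigma_j^{-1}v_{B_j}\rangle\le1$ for all $j\ge1$. Put $y_j=\Sigma_j^{-1}v_{B_j}$ and $c^j_P=\langle v_P,y_j\rangle$. Then
$$e_j=\eta^2y_j,\qquad\eta^2\|y_j\|^2+\|c^j\|_2^2=\langle y_j,\Sigma_jy_j\rangle\le1.$$
Hence $\|c^j\|_1\le\sqrt t\le W$ and $\|e_j\|\le\eta$. By (6), $\|z_j\|\le2\eta$. The left side of (4) is then at most $2\eta+2W\eta$, so $B$ is certified.

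An enrolled sequence therefore has a prefix with $\langle v_{B_j},\Sigma_j^{-1}v_{B_j}\rangle>1$. This prefix is not yet in $\mathcal P_j$, and adding it at least doubles $\det\Sigma_j$. No determinant decreases. After $t\le W^2$ enrollments,
$$2^t\le\prod_{j=1}^h\det(\Sigma_j/\eta^2)\le(1+t/\eta^2)^{Kh}.$$
For $t=W^2$, this contradicts (2). □

An accepted relation can have a large residual, since the other topics may be blind to it. The next lemma shows that the search succeeds nevertheless.

**LEMMA 2.** *When the search ends, $G(M_k)\ge g/2$ for every $k$.*

**Proof.** Let $U$ be the set of topics that have no level-$m$ pool set with $G\ge g$. Since $2\eta\le g/2$, it suffices to show that $U$ is empty. Assuming otherwise, we construct $K+1$ linearly independent vectors in $\mathbb R^K$.

*One vector for each $k\in U$.* Some lane of topic $k$ has a sequence $B$ of anchors. It is certified, and $\phi_kv_B(k)\ge\beta$. Suppose that all residuals of its certificate have norm at most $\sigma$. Since $\phi_k|x(k)|\le\|x\|$ for all $x$, Lemma 1(b) gives
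$$\sum_Pc^m_P\,\phi_kv_P(k)\ge\beta-m\sigma=\beta/2.$$
Some $P\in\mathcal P_m$ would then have $G(P)\ge\beta/(2W)=g$, contrary to $k\in U$. So topic $k$ has an accepted relation whose residual has norm greater than $\sigma$. Let $\bar z_k$ be this residual scaled to norm one.

*One vector for each $k\notin U$.* Take a level-$m$ pool set $P_k$ of topic $k$ with $G(P_k)\ge g$. By (3), $\delta^m\le g/(24K)$, so $v_{P_k}(k)\ge g-\delta^m\ge g/2$. Put $x_k=v_{P_k}/v_{P_k}(k)$. Its $k$-th coordinate is $1$, and its other coordinates lie in $[0,1/(12K)]$.

*One more vector.* Let $x_0=v_\emptyset$ be the all-ones vector.

A residual of one topic is a combination of vectors $v_Q$, with coefficients of $\ell_1$ norm at most $2W$, in which each $Q$ is a test for every other topic. The sets $P_k$ and $\emptyset$ are tests for every topic in $U$. Lemma 1(a), together with $1\le 2/g\le W/\sigma$ and $W^2\eta\le\kappa$, gives
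$$|\langle\bar z_k,\bar z_{k'}\rangle|\le12\kappa/\sigma^2\quad(k\ne k'),\qquad|\langle\bar z_k,x_{k'}\rangle|\le6\kappa/\sigma^2.\tag{7}$$

Now consider a linear dependence
$$y:=\sum_{k\in U}a_k\bar z_k=b_0x_0+\sum_{k\notin U}b_kx_k.$$
Let $a$ be the largest $|a_k|$, and let $b$ be the largest $|b_k|$, including $|b_0|$. A coordinate of $y$ indexed by $U$ is within $b/12$ of $b_0$. The coordinate $k\notin U$ is within $b/12$ of $b_0+b_k$. Since $U$ is nonempty, $b\le2\|y\|_\infty+b/6$. Hence
$$b\le3\|y\|_\infty\le3\|y\|/\sqrt{\phi_0}\le3Ka/\sqrt{\phi_0}.$$
Take the inner product of the dependence with a vector $\bar z_k$ for which $|a_k|=a$. By (7),
$$a\le(12Ka+6Kb)\frac\kappa{\sigma^2}\le\frac{30K^2\kappa}{\sqrt{\phi_0}\,\sigma^2}\,a\le\frac a2.$$
Thus $a=b=0$. The $K+1$ vectors are independent, which is impossible. □

Markers still receive some contribution from other classes. The next lemma shows that this creates no bias, so that $m$ need not grow with $T$.

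**LEMMA 3.** *The fitted model exists, and $|\theta'_{ki}-\theta_{ki}|\le\alpha$ for all $k$ and $i$.*

**Proof.** The true model is a feasible choice. Let $D$ be the largest of all the differences $|\phi_k-\phi'_k|$ and $|\theta_{ki}-\theta'_{ki}|$. Fix $k$, and put $M=M_k$ and $G_k(S)=\phi_kv_S(k)$. Primes refer to the fitted model.

Let $S$ be $M$ or $M\triangle\{i\}$. Then $|G(S)-G'(S)|\le\zeta$. The set $S$ has at most $m+1$ items, and at least $m-1$ of them lie in $\mathcal N_k$. For $k'\ne k$, changing one factor at a time gives
$$|G_{k'}(S)-G'_{k'}(S)|\le\big(1+(m+1)\phi'_{k'}\big)\delta^{m-2}D.$$
Summing over $k'\ne k$, we obtain
$$|G_k(S)-G'_k(S)|\le x:=\zeta+(K+m+1)\delta^{m-2}D.$$

By Lemma 2, the values $G_k(M)$ and $G_k(M\setminus\{i\})$ are at least $g/2-\zeta-\delta^m\ge g/3$ in both models. In both models,
$$\theta_{ki}=\frac{G_k(M\cup\{i\})}{G_k(M\setminus\{i\})},\qquad\phi_k=G_k(M)^{1-m}\prod_{i\in M}G_k(M\setminus\{i\}).$$
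The first identity gives $|\theta_{ki}-\theta'_{ki}|\le6x/g$. The second gives
$$|\phi_k-\phi'_k|\le|\log\phi_k-\log\phi'_k|\le3(2m-1)x/g.$$
Hence $D\le6mx/g$. By (3), this is at most $6m\zeta/g+D/2$. So $D\le12m\zeta/g=\alpha$. □

#### 4.4.2 Proof of Theorem 2

Inaccurate estimates occur with probability $O(1/T)$ and contribute $O(1)$ to the regret. For fixed $\delta$ and $\Delta$, each of $K$, $e^m$, $W$, $1/\eta$ and $1/g$ is $\phi_0^{-O(1)}$.

*Search.* The families $\mathcal Q_k$ contain at most $HW^2N+1$ sets in total, and we estimate at most one value per pair of them. This takes $\phi_0^{-O(1)}N^2\log^3(NT)$ rounds.

*Fit.* We estimate $K(N+1)$ values. This takes $\phi_0^{-O(1)}N\alpha^{-2}\log(NT)$ rounds, and $N\alpha^{-2}\le N+N^{3/4}\sqrt T$.

*Exploit.* Let $f_u(\theta_k)$ be the reward of list $u$ for a class with relevance vector $\theta_k$. It depends on $L$ coordinates, and by (1) its second derivatives are at most $1$ in absolute value. Lemma 3 and Taylor's formula give
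$$\Big|\mu(u)-\sum_k\phi_kf_u(\theta'_k)-\sum_{k,i}\phi_k(\theta_{ki}-\theta'_{ki})\,\partial_if_u(\theta'_k)\Big|\le L^2\alpha^2.\tag{8}$$
The $K(N+1)$ numbers $f_u(\theta'_k)$ and $\partial_if_u(\theta'_k)$ are known, and we use them as the features of $u$. Their coefficients in (8) do not depend on $u$. There are at most $N^L$ lists, so Lemma 8 bounds the regret of this phase by
$$O\big(\sqrt{KNLT\log(NT)}+L^2\alpha^2T\sqrt{KN}\log T\big).$$
Finally, $\alpha^2T\sqrt N\le N^{3/4}\sqrt T$. Adding the three phases proves the theorem. □

## 5. HIDDEN CLASSES AND NO TOPICS

We now allow arbitrary $\phi$ and $\theta$. By Theorem 1, polynomial regret against $\mu^\star$ is impossible. In the hard instances, however, the optimum depends on a few irreplaceable items. This suggests the following benchmark, defined for $N\ge s+L$:
$$\mu^\star_s=\min_{|E|\le s}\ \max_{u:\,u\cap E=\emptyset}\mu(u),\qquad R_s(T)=T\mu^\star_s-\mathbb E\sum_{t\le T}\mu(u(t)).$$
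With a single slot, $\mu^\star_s$ would be the reward of the $(s+1)$-th best item. If there are $s+1$ disjoint optimal lists, then $\mu^\star_s=\mu^\star$. If each item of an optimal list has $s+L$ substitutes whose relevances differ from its own by at most $\zeta$, then $\mu^\star_s\ge\mu^\star-L\zeta$.

### 5.1 Regret Lower Bound

**THEOREM 3.** *Let $\nu=\lfloor N/L\rfloor/(s+1)\ge2$ and $c=r(L)/(32L4^L)$. Fix any algorithm and any $T$.*

*(a) If $K\ge2^{L-1}+L+1$, some instance has*
$$R_s(T)\ge c\min\{T,\ (\nu T)^{2/3},\ \sqrt{\nu^LT}\}.$$

*(b) If $K\ge(s+1)2^{L-1}+L+1$, some instance has*
$$R_s(T)\ge\frac c{s+1}\min\{T,\ \sqrt{\nu^LT}\}.$$

For fixed $L$, part (b) shows that $s$ must be of order at least $K$ to avoid a learning time of order $N^L$.

### 5.2 The CTE-F Algorithm

There are no topics to supply disjoint lanes, so the algorithm builds them. An item is *fresh* (the "F" in the name) if it belongs to no pool set. Given an accuracy $\epsilon\le1$, put $h=\lfloor L/2\rfloor$ and $\kappa=\epsilon/(19KL^2)$, and define $W$ and $\eta$ by (2). We change the definitions of Section 4.2 as follows.

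- The function $F$ replaces $G$, and $v_S(k)=\prod_{i\in S}(1-\theta_{ki})$.
- There are $4K+2$ lanes, arranged in $2K+1$ pairs.
- The sequences of each lane are all tuples of at most $h$ distinct fresh items. A relation may use any fresh item $i$.
- The tests of a level-$j$ relation with item $i$ are the sets of size at most $L-j$ that have one of two forms. The first is $P'\cup\{i'\}$, with $P'$ a pool set of another lane and $i'\ne i$ fresh. The second is $P'\cup P''$, with $P'$ and $P''$ pool sets of two distinct other lanes.

Only fresh items are enrolled, so pool sets of different lanes are disjoint. Each test is therefore disjoint from the sets in its relation, and Lemma 1 holds with the same proof.

After the search, we predict $F(S)$ for any set $S$ of at most $L$ fresh items. Split $S$ into $S_0,S_1,S_2$ with $|S_0|\le1$ and $|S_1|,|S_2|\le h$. Given a pair of lanes, certify $S_1$ in the first and $S_2$ in the second, ordering each set arbitrarily. Let $c$ and $c'$ be the final coefficient vectors, with coefficient $1$ on $\emptyset$ for an empty set. The pair predicts
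$$\sum_{P,P'}c_Pc'_{P'}\hat F(P\cup S_0\cup P').\tag{9}$$
Let $\tilde F(S)$ be the median of the $2K+1$ predictions, and define $\tilde\mu$ from $\tilde F$ by (1).

> **Algorithm CTE-F**
>
> 1. *Search.* While some lane has an uncertified sequence, enroll that sequence. Maintain estimates of accuracy $\eta$ for all sets appearing in (4) and (9). Abort if a lane reaches $W^2$ enrollments.
> 2. *Select.* For $t=1,\dots,K+1$, let $u^t$ maximize $\tilde\mu$ among the lists of fresh items that are disjoint from $u^1,\dots,u^{t-1}$.
> 3. *Exploit.* Estimate each $\mu(u^t)$ with accuracy $\epsilon$, and display the best of these lists from then on.

**THEOREM 4.** *Let*
$$s=(4K+2)hW^2+K(L+1)=O\big(K^2L^2\log(KL/\epsilon)\big),$$
*and assume $N\ge s+L$. For every $(\phi,\theta)$, with probability $1-O(1/T)$, CTE-F finds a list of reward at least $\mu^\star_s-4\epsilon$ after $\tilde O(K^9L^{11}N^2/\epsilon^2)$ rounds. For $\epsilon=\min\{1,K^3L^{11/3}(N^2/T)^{1/3}\}$,*
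$$R_s(T)=\tilde O\big(K^3L^{11/3}(NT)^{2/3}\big).$$

Treating each list as an arm gives regret $O(\sqrt{N^LT})$ [19]. Hence, for fixed $r$, $L$ and $K\ge2^{L-1}+L+1$, and with $s$ as above, the minimax value of $R_s(T)$ is
$$\min\{T,\ (NT)^{2/3},\ \sqrt{N^LT}\}$$
up to logarithmic factors, as long as $\nu\ge2$.

### 5.3 Proof: Lower Bound

Split the items into $L$ *types*, each of size at least $\lfloor N/L\rfloor$. In each type $j$, choose a uniformly random ordered set $A_j$ of $s+1$ items. Let $\gamma\le1/4$, and use the following classes, splitting one of them if needed to reach $K$.

- For each $j$, a class of weight $1/(2L)$ has relevance $1/2$ on type $j$ and $0$ elsewhere.
- A *neutral* class of weight $1/2-\gamma$ has relevance $1/2$ everywhere.
- The *parity* classes $\xi\in\{\pm1\}^L$ with $\prod_j\xi_j=-1$ share the weight $\gamma$ equally. Class $\xi$ has relevance $(1-\xi_j)/2$ on $A_j$ and $1/2$ elsewhere.

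In the null instance, the parity classes have relevance $1/2$ everywhere.

Call a list *balanced* if it has one item of each type. If $S$ has $n_j$ items of type $j$, the first $L$ classes contribute $\frac1{2L}\sum_j2^{-n_j}$ to $F(S)$. We have $2^{-n}=1-n/2$ for $n\le1$, and $2^{-n}\ge1-n/2+1/4$ for $n\ge2$. In the null instance, balanced lists are therefore optimal, and all other lists lose at least $r(L)/(8L)$.

In instance $A$, for $|S|\le L$,
$$F_A(S)-F_0(S)=\gamma2^{-|S|}\Big(\mathbb E_\xi\prod_j(1+\xi_j)^{|S\cap A_j|}-1\Big).$$
If $S$ is a *transversal*, meaning that it meets every $A_j$, this equals $-\gamma2^{-L}$. Otherwise the signs involved are independent. The difference is then nonnegative, and it is zero unless $S$ contains two items of some $A_j$. Thus transversals are optimal, and all other lists lose at least $r(L)\gamma2^{-L}$. Every instance, including the null, has $s+1$ disjoint optimal lists, so $R_s=R$.

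The neutral class gives every outcome probability at least $2^{-L-2}$. The feedback laws in the null instance and in instance $A$ are within $2\gamma$ in $\ell_1$. Their KL divergence is therefore at most $2^{L+4}\gamma^2$. For a balanced list, it is nonzero with probability at most $\nu^{-L}$ over $A$. For an unbalanced list, it is nonzero with probability at most $L^2\nu^{-2}$.

Let $\Phi$ be the minimum in part (a), and take $\gamma=2^{-L-3}\Phi/(LT)$. If the expected number of unbalanced lists in the null instance is at least $\Phi$, that instance proves the claim. Otherwise, the sum in Lemma 6 is at most
$$2^{L+4}\gamma^2\big(T\nu^{-L}+L^2\Phi\nu^{-2}\big)\le1/2.$$
A given list is a transversal with probability at most $\nu^{-L}\le1/4$. The lemma gives regret at least $r(L)\gamma2^{-L}T/4=c\Phi$.

For part (b), use $s+1$ groups of parity classes, each of total weight $\gamma/(s+1)$. Group $t$ departs from $1/2$ only on the $t$-th items of $A_1,\dots,A_L$. Now $F_A=F_0$ except on these $s+1$ disjoint sets, where $F_A$ is smaller by $\gamma2^{-L}/(s+1)$. Unbalanced lists carry no information, and the same computation applies with $\Phi=\min\{T,\sqrt{\nu^LT}\}$. □

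### 5.4 Proof: Regret Upper Bound for CTE-F

We work on the event that all estimates are accurate, and with the pools as they stand when the search ends. In this subsection, put $\sigma^2=12KW^2\eta$.

**LEMMA 4.** *One can declare at most $K$ lanes and at most $K$ fresh items bad, so that every accepted relation with a good lane and a good item has $\|z\|\le\sigma$.*

**Proof.** Form a bipartite graph between lanes and fresh items. Join a lane to item $i$ if the lane has an accepted relation with item $i$ and residual norm greater than $\sigma$.

Suppose that this graph has a matching of size $K+1$. Take two of the corresponding residuals $z$ and $z'$, of levels $j$ and $j'$. Their lanes differ, their items differ, and $j'\le h\le L-j$. So $z'$ is a combination of vectors $v_Q$, with coefficients of $\ell_1$ norm at most $2W$, in which each $Q$ is a test for $z$. Lemma 1(a) gives
$$|\langle z,z'\rangle|\le12W^2\eta=\sigma^2/K.$$
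The Gram matrix of the $K+1$ residuals is then strictly diagonally dominant, hence nonsingular. This is impossible in $\mathbb R^K$.

By König's theorem, the graph has a vertex cover of size at most $K$. Declare its vertices bad. □

**LEMMA 5.** *If $S$ consists of at most $L$ good fresh items, then $|\tilde F(S)-F(S)|\le\epsilon$.*

**Proof.** At least $K+1$ pairs consist of two good lanes. It suffices to bound the error of (9) for such a pair.

Let $Y\subseteq S$ have at most $h$ items, and let it be certified in a good lane with final coefficients $c$. Write $x_Y=\sum_Pc_Pv_P$ and $e_Y=v_Y-x_Y$. Then $\|x_Y\|_\infty\le W$, and Lemmas 1(b) and 4 give $\|e_Y\|\le h\sigma$.

The prediction (9) is within $W^2\eta$ of $\langle x_{S_1}v_{S_0},x_{S_2}\rangle$. Moreover,
$$F(S)-\langle x_{S_1}v_{S_0},x_{S_2}\rangle=\langle e_{S_1},v_{S\setminus S_1}\rangle+\langle e_{S_2},v_{S\setminus S_2}\rangle-\langle e_{S_1}v_{S_0},e_{S_2}\rangle.$$
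The last term is at most $h^2\sigma^2$ in absolute value.

By Lemma 1(b), the first two terms expand into at most $2h$ terms $\langle z,v_V\rangle$. In each, $z$ is the residual of an accepted relation of some level $j\ge1$, with $\|z\|\le\sigma$, and $V\subseteq S$ has $|V|\le L-j\le2h$.

Split $V$ into two sets $Y$ and $Z$ of size at most $h$. Certify them in two distinct good lanes, both different from the lane of $z$. Then
$$v_V=x_Yx_Z+e_Yv_Z+x_Ye_Z.$$
The vector $x_Yx_Z$ is a combination of vectors $v_{P'\cup P''}$, with coefficients of $\ell_1$ norm at most $W^2$. Each set $P'\cup P''$ has size $|V|\le L-j$, so it is a test for $z$. Therefore
$$|\langle z,v_V\rangle|\le6W^3\eta+(1+W)h\sigma^2\le30Kh\kappa.$$
The total error is at most
$$60Kh^2\kappa+h^2\sigma^2+W^2\eta\le73Kh^2\kappa\le\epsilon.\qquad\square$$

**Proof of Theorem 4.** Let $E$ consist of the items in the pools, the bad items, and the items of $u^1,\dots,u^K$. By Lemmas 1(c) and 4, $|E|\le s$. Some list avoiding $E$ has reward at least $\mu^\star_s$. It is a candidate at every step of the selection, so Lemma 5 and (1) give $\tilde\mu(u^t)\ge\mu^\star_s-\epsilon$ for all $t$.

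The $K+1$ selected lists are disjoint, so one of them contains no bad item. Its reward is at least $\mu^\star_s-2\epsilon$. The list chosen in the last step loses at most a further $2\epsilon$.

There are at most $s\le N$ pool sets. Each estimated set is the union of two pool sets and at most two items, or of three pool sets and at most one item. We therefore make $O(s^2N^2)$ estimates. Each takes $\tilde O(\eta^{-2})=\tilde O(K^5L^7/\epsilon^2)$ rounds, which gives the stated total. Finally, $R_s(T)$ is at most this total plus $4\epsilon T+O(1)$. The choice of $\epsilon$ gives the regret bound, which is trivial when $\epsilon=1$. □

## 6. CONCLUSION

Under the diversity principle with a margin, the class of a user need not be observed. For classes of comparable frequencies, lists of length of order $\log K$ are necessary and sufficient for the exponent of $N$ in the regret to stop growing with $L$. Without any structure, polynomial regret remains possible once $\tilde O(K^2L^2)$ items may be set aside.

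Three questions remain open. The first is whether a single anchor per class suffices in Theorem 2. The second is whether its term $N^{3/4}\sqrt T$ can be reduced to $\sqrt{NT}$. The third is whether the number of deleted items in Theorem 4 can be made linear in $K$.

## APPENDIX

## A. SUPPORTING LEMMAS

The first lemma is a standard change of measure.

**LEMMA 6.** *Consider a null instance and a random instance $A$. Suppose that in instance $A$, every list outside a set $\mathcal G_A$ loses at least $\tau$ against the optimum, and that $\mathbb P_A[u\in\mathcal G_A]\le1/4$ for every list $u$. Let $n_0(u)$ be the expected number of displays of $u$ in the null instance. Let $I_A(u)$ be the KL divergence of the null feedback law on $u$ from that of instance $A$. If*
$$\sum_un_0(u)\,\mathbb E_A[I_A(u)]\le1/2,$$
*then some instance $A$ has $R(T)\ge\tau T/4$.*

**Proof.** By the chain rule, the divergence between the two laws of the history is $d_A=\sum_un_0(u)I_A(u)$. Consider the fraction of rounds spent in $\mathcal G_A$. By Pinsker's inequality, its expectation in instance $A$ exceeds its null expectation by at most $\sqrt{d_A/2}$. Averaging over $A$ and applying Jensen's inequality bounds it by $1/4+1/2$. □

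**LEMMA 7.** *Let $\epsilon\le1/8$, let $p\ge(e/\epsilon)^2$ be prime, and let $n=5Lp$. There are points $x_1,\dots,x_n\in\mathbb F_p^{5L}$ satisfying (P1) and (P2).*

**Proof.** Draw the points independently and uniformly. A given set of $L$ points has dependent projections with probability at most $p^{-3L}$. There are at most $(5ep)^L$ such sets. So (P1) fails with probability at most $(5e/p^2)^L<1/2$.

The number of points orthogonal to a given nonzero vector is binomial with parameters $n$ and $1/p$. It reaches $\epsilon n$ with probability at most
$$(e/(\epsilon p))^{\epsilon n}\le p^{-\epsilon n/2}\le p^{-6L}.$$
So (P2) fails with probability at most $p^{-L}<1/2$. □

**LEMMA 8** ([18], Proposition 5.1). *Consider a stochastic bandit with $n$ arms, rewards in $[0,1]$, and known features in $\mathbb R^d$. Suppose that the mean rewards are uniformly within $\epsilon$ of some linear function of the features. Then phased elimination has regret*
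$$O\big(\sqrt{dT\log(nT)}+\epsilon T\sqrt d\log T\big).$$
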